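# Robust Multi-Task Feature Learning at the Optimal Rates for Fixed and Adaptive Outlier Tasks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-task feature learning fits $m$ regression tasks that depend on the same $r$ out of $d$ features. Gong, Ye and Zhang allowed $c$ of the tasks to be outliers and stated bounds for prediction, weight estimation and support recovery. However, their eigenvalue assumption fails whenever shared features and outliers are both present, and even their nominal prediction bound is of order $\sigma^2(r+c)dm$. In this paper, we give a polynomial-time estimator with a trade-off parameter $a\ge1$. Under a sparse eigenvalue condition on the related tasks alone, its total squared error on those tasks is $O(\sigma^2r[m+a\log(ed/r)])$, whatever the number of outliers. If an adversary chooses the outliers after seeing the noise, the same bound holds with $a+c/a$ in place of $a$. We prove matching lower bounds. In particular, the minimax rate against the adversary is $\sigma^2r[m+\sqrt{c+1}\log(ed/r)]$, and for $d\ge4r^3$ varying $a$ traces the whole optimal trade-off between the two risks, up to constants. We also obtain the optimal prediction error over all tasks, and exact recovery of the shared features and the outlier tasks.

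**Categories and Subject Descriptors:** H.2.8 [Database Management]: Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** Multi-task learning, joint sparsity, outlier tasks, minimax rates

## 1. INTRODUCTION

Learning several tasks together can be more accurate than learning each one alone [7]. A basic example is a family of linear regressions that use a common small set of features [2]. With noise variance $\sigma^2$, separate sparse regressions have total squared error of order $\sigma^2mr\log(ed/r)$ [3]. The group Lasso reduces this to $\sigma^2r(m+\log d)$, because the features have to be located only once [16].

Some tasks may not share these features. Gong, Ye and Zhang [10] model this by writing the weight matrix as $P+Q$, where $P$ has few nonzero rows and $Q$ has few nonzero columns. Their estimator, rMTFL, puts a group Lasso penalty on each component. Their main result [10, Theorem 3] bounds its prediction and weight errors and gives conditions for recovering both sparsity patterns.

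That result does not show that the benefit of sharing survives the outliers, and neither do the general tools that apply to this model. For the error on the related tasks, the best bound we know of is

$$\sigma^2\min\big\{mr\log(ed/r),\ \ r(m+\log(ed/r))+c\min(n,d)\big\},$$

where $n$ is the sample size per task. The first term comes from separate fitting and the second from exhaustive model selection [4].

In this paper, we determine the optimal error and attain it in polynomial time. We treat *fixed* outliers, as in [10], and *adaptive* outliers, which may depend on the noise of all tasks, as in [19]. Our contributions are as follows.

(1) We propose quorum multi-task feature learning (qMTFL), an iterative method built on a randomized thresholding operator that limits the influence of each task.

(2) We replace [10, Theorem 3] by a theorem with a satisfiable hypothesis and optimal error rates. Fixed outliers do not change the rate on the related tasks. Adaptive outliers multiply only its logarithmic term, by $\sqrt{c+1}$.

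(3) We prove that these two optimal rates cannot in general be attained together. For $d\ge4r^3$, we show that qMTFL attains every achievable compromise between them.

**Organization:** Sections 2 and 3 describe the estimator and its computation. Section 4 states the upper and lower bounds, Section 5 compares them with earlier work, and Section 6 concludes. The proofs are in the Appendix.

**Notations:** Let $\mathbb N_m=\{1,\dots,m\}$ and $\rho=\min(n,d)$. A matrix $P$ has rows $\mathbf p^j$ and columns $\mathbf p_i$, and $P_{\mathcal I}$ consists of the columns in $\mathcal I$. The sum of its row norms is $\|P\|_{1,2}$. The vector $\mathbf v_{\mathcal T}$ agrees with $\mathbf v$ on $\mathcal T$ and is zero elsewhere. We write $\|\mathbf v\|_{[c]}$ for the Euclidean norm of $\mathbf v$ after its $c$ entries of largest magnitude are removed. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

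## 2. THE PROPOSED FORMULATION

Task $i$ has a deterministic data matrix $X_i\in\mathbb R^{d\times n}$ and a response $\mathbf y_i\in\mathbb R^n$. Put $Y=[\mathbf y_1,\dots,\mathbf y_m]$. Let $\Pi_{i,\mathcal T}$ be the orthogonal projector onto the span of the rows of $X_i$ indexed by $\mathcal T$, and let $\Pi_i=\Pi_{i,\mathbb N_d}$.

We keep the decomposition $W=P+Q$ of [10], but let the tasks choose the support of $P$ by a vote. Fix an integer $s\ge1$ and a real number $a\ge1$. Let $L$ be the smallest power of two with $L\ge\max\{2,\log(ed/s)\}$, so that $de^{-L}\le s/e$. A *level* is a number $\ell\in\{1,2,4,\dots,L\}$, and all sums over $\ell$ range over levels.

Given $V\in\mathbb R^{d\times m}$ and $\lambda>0$, the *quorum thresholding* $\mathcal H_\lambda(V)$ is computed in three steps. Task $i$ has a basket of features $\mathcal T_{i\ell}$ at each level. Below, "the $s$ largest" refers to $|v_{ji}|$, with ties broken by index, and means all features of the set if it has fewer than $s$.

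**Step 1.** Let $\mathcal T_{iL}$ hold the $s$ largest features in $\{j:v_{ji}^2\ge\lambda L\}$. All other baskets start empty.

**Step 2.** For $j=1,\dots,d$ in turn, compute the voters and the score

$$\mathcal U_{j\ell}=\{i:v_{ji}^2\ge\lambda\ell,\ |\mathcal T_{i\ell}|<s\}\quad(\ell<L),\qquad z_j=\sum_{\ell<L}\ell\,\big(|\mathcal U_{j\ell}|-me^{-\ell}\big)_+ .\tag{1}$$

Using a fresh coin, *accept* $j$ with probability $\psi(z_j)$, where

$$\psi(z)=\mathbf 1\{z\ge aL\}\,\min\{1,e^{z-2aL}\}.\tag{2}$$

If $j$ is accepted, *distribute* it at every level $\ell<L$ with $|\mathcal U_{j\ell}|>me^{-\ell}$. This means adding $j$ to $\mathcal T_{i\ell}$ for all $i\in\mathcal U_{j\ell}$.

**Step 3.** Let $\mathcal T_i$ hold the $s$ largest features in $\bigcup_\ell\mathcal T_{i\ell}$. Column $i$ of $\mathcal H_\lambda(V)$ is $(\mathbf v_i)_{\mathcal T_i}$.

Thus a task can keep a very large entry by itself, while a smaller entry needs support from other tasks. The basket capacity limits how many features the outliers can push through. Random acceptance keeps the noise of a related task from deciding which of those features get through.

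## 3. OPTIMIZATION ALGORITHM

We alternate gradient steps on the squared loss with quorum thresholding. The inputs are $s$, $a$, the noise level $\sigma$, and sparse eigenvalue bounds $0<\phi_-\le\phi_+$. Put $\gamma=\phi_-/\phi_+$ and $\beta=1-\gamma/2$.

Each iteration uses its own noisier copy of the responses. Section 3.1 constructs copies $Y^{(0)},Y^{(1)},\dots$ that have the same signal as $Y$ and mutually independent Gaussian noise, with variances

$$\sigma_0^2=2\sigma^2,\qquad \sigma_k^2=\frac{4\sigma^2}{\gamma\beta^{k-1}}\quad(k\ge1).\tag{3}$$

Let $K$ be the smallest integer with $\beta^K(\|Y^{(0)}\|_F+2\sigma\sqrt{mn})\le\sigma$. Start from $P^{(K+1)}=0$. For $k=K,K-1,\dots,1$, compute

$$\mathbf v_i^{(k)}=\mathbf p_i^{(k+1)}+\frac1{\phi_+}X_i\big(\mathbf y_i^{(k)}-X_i^T\mathbf p_i^{(k+1)}\big),\qquad P^{(k)}=\mathcal H_{\lambda_k}(V^{(k)}),\qquad\lambda_k=\frac{(68\sigma_k)^2}{\gamma^2\phi_+}.\tag{4}$$

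The output is $\hat P=P^{(1)}$ and $\hat W=\hat P+\hat Q$, where

$$\hat{\mathbf q}_i\in\arg\min_{\mathbf q}\ \|\mathbf y_i-X_i^T(\hat{\mathbf p}_i+\mathbf q)\|^2+2\sigma\sqrt\rho\,\|X_i^T\mathbf q\|.\tag{5}$$

**THEOREM 1.** *qMTFL performs at most $1+(2/\gamma)\log(\|Y^{(0)}\|_F/\sigma+2\sqrt{mn})$ iterations of $O(dm(n+\log L))$ operations each, followed by one least squares fit per task.*

### 3.1 Implementation details

Suppose a response has noise variance $v$, and let $1/v'+1/v''=1/v$. Draw an independent $g\sim N(0,v)$. Add $\sqrt{v'/v''}\,g$ to the response to get one copy, and subtract $\sqrt{v''/v'}\,g$ to get another. The two noise terms are jointly Gaussian and uncorrelated, with variances $v'$ and $v''$. Since $\sum_{k\ge0}\sigma_k^{-2}=\sigma^{-2}$, repeatedly splitting the remainder gives Eq. (3). Only $K+1$ copies need to be generated.

A gradient step costs $O(dmn)$. Quorum thresholding reads each entry once per level and otherwise needs only linear-time selection. With $\mathbf u_i=\Pi_i(\mathbf y_i-X_i^T\hat{\mathbf p}_i)$, Eq. (5) is solved by

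$$X_i^T\hat{\mathbf q}_i=\big(1-\sigma\sqrt\rho/\|\mathbf u_i\|\big)_+\mathbf u_i.\tag{6}$$

These observations and $\beta\le e^{-\gamma/2}$ prove Theorem 1.

## 4. THEORETICAL ANALYSIS

### 4.1 Basic Assumption

The responses follow the model

$$\mathbf y_i=X_i^T\mathbf w_i^\star+\boldsymbol\delta_i,\qquad W^\star=P^\star+Q^\star,$$

where all noise entries are independent $N(0,\sigma^2)$ variables. The matrix $P^\star$ is deterministic, and its set $\mathcal S$ of nonzero rows has size at most $r$, where $1\le r\le d$. The set $\mathcal O$ of nonzero columns of $Q^\star$ has size at most $c$, where $0\le c<m$. Its complement $\mathcal I$ is the set of *related tasks*.

The outliers are *fixed* if $Q^\star$ is deterministic, which is the model of [10]. They are *adaptive* if $Q^\star$, including the set $\mathcal O$, is random and depends on the noise in an arbitrary way. In both cases the algorithm's own randomness is independent of the noise and of $Q^\star$.

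We cannot use Assumption 1 of [10]. It asks that two constants $\kappa_1,\kappa_2$ be positive. Each is the minimum, over a cone of pairs $(\Gamma_P,\Gamma_Q)$, of a ratio whose numerator is the prediction norm of $\Gamma_P+\Gamma_Q$. Take $j\in\mathcal S$, $i\in\mathcal O$ and $\Gamma_P=-\Gamma_Q=\mathbf e_j\mathbf e_i^T$. This pair lies in the cone and makes the numerator zero. Hence $\kappa_1=\kappa_2=0$ for every design once $P^\star$ and $Q^\star$ are both nonzero. We use a standard sparse eigenvalue condition instead.

**ASSUMPTION 1.** *We have $s\ge256r/\gamma^2$. For every $i\in\mathcal I$ and every $\mathbf v$ with at most $3s$ nonzero entries,*

$$\phi_-\|\mathbf v\|^2\le\|X_i^T\mathbf v\|^2\le\phi_+\|\mathbf v\|^2 .$$

This allows $n\ll d$. It places no condition on the designs or weights of the outlier tasks, and the outliers may be a majority.

### 4.2 Theoretical Bounds

Define

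$$\Gamma=\begin{cases}s\,(m+aL)&\text{for fixed outliers,}\\ s\,\big(m+(a+c/a)L\big)&\text{for adaptive outliers.}\end{cases}\tag{7}$$

The analysis rests on a contraction that involves only the related tasks. Write $E_k=\|(P^{(k)}-P^\star)_{\mathcal I}\|_F$.

**THEOREM 2.** *Let Assumption 1 hold, and let $k\ge1$ and $t>0$. The probability that iteration $k$ is executed and violates*

$$E_k\le\beta E_{k+1}+14\sigma_k\sqrt{(\Gamma+t)/\phi_+}\tag{8}$$

*is at most $e^{-t}$.*

Iterating this inequality leads to our main result.

**THEOREM 3.** *Let Assumption 1 hold, let $a\ge1$ and $t>0$, and put*

$$\varepsilon=170\,\sigma\sqrt{\frac{\Gamma+t}{\gamma^3\phi_+}},\qquad\nu=\sigma\Big(\sqrt\rho+\sqrt{2(t+\log m)}\Big).$$

*With probability at least $1-4e^{-t}$,*

$$\|(\hat P-P^\star)_{\mathcal I}\|_F\le\varepsilon,\tag{9}$$

$$\sum_{i=1}^m\|X_i^T(\hat{\mathbf w}_i-\mathbf w_i^\star)\|^2\le9\phi_+\varepsilon^2+8\sigma^2c\rho,\tag{10}$$

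$$\max_{i\in\mathbb N_m}\|X_i^T(\hat{\mathbf w}_i-\mathbf w_i^\star)\|\le2\nu.\tag{11}$$

*On the same event, if*

$$\|(\mathbf p^{\star j})_{\mathcal I}\|_{[c]}>2\varepsilon\quad\text{for all }j\in\mathcal S,\tag{12}$$

*then $\hat{\mathcal S}=\{j:\|\hat{\mathbf p}^j\|_{[c]}>\varepsilon\}$ equals $\mathcal S$. If also*

$$\|(\Pi_i-\Pi_{i,\mathcal S})X_i^T\mathbf q_i^\star\|>2\nu\quad\text{for all }i\in\mathcal O,\tag{13}$$

*then $\hat{\mathcal O}=\{i:\|(\Pi_i-\Pi_{i,\hat{\mathcal S}})\mathbf y_i\|>\nu\}$ equals $\mathcal O$.*

Conditions (12) and (13) differ in form from those of [10] for reasons of identifiability. A feature used by only a few tasks can be explained by declaring those tasks outliers. An outlier whose signal lies in the span of the shared features looks like a related task. So large row and column norms alone are not enough for any method.

Likewise, only the sum $\mathbf w_i^\star$ can be identified for an outlier task. If $\|X_i^T\mathbf v\|\ge\kappa\|\mathbf v\|$ for all $\mathbf v$ and all $i\in\mathcal O$, then Eq. (11) gives $\sum_{i\in\mathcal O}\|\hat{\mathbf w}_i-\mathbf w_i^\star\|\le2c\nu/\kappa$.

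Table 1 compares the two theorems for fixed outliers, with $a=1$, $s$ of order $r$, and $\phi_\pm,t$ constant. For [10] we set aside the problem described in Section 4.1 and use $\kappa_1=\kappa_2=(mn)^{-1/2}$, the largest value that its normalization permits.

**Table 1: Orders of the squared bounds, in units of $\sigma^2$.**

| Quantity | [10, Theorem 3], nominal | Theorem 3 |
|---|---|---|
| Total prediction error | $(r+c)dm$ | $r(m+\log\frac{ed}r)+c\min(n,d)$ |
| Frobenius error on related tasks | $r(r+c)dm$ | $r(m+\log\frac{ed}r)$ |
| Threshold for shared features | $r(r+c)dm$ | $r(m+\log\frac{ed}r)$ |
| Threshold for outlier tasks | $c(r+c)dm$ | $\min(n,d)+\log m$ |

The weight bound of [10] is stated in the $\ell_{1,2}$ norm. Our error matrix has at most $\min(d,2ms)$ nonzero rows, so its squared $\ell_{1,2}$ norm is at most $\min(d,2ms)\varepsilon^2$. In the setting of the table this is $O(\sigma^2rdm)$.

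### 4.3 Lower Bounds

In this subsection $X_i=I_d$, so Assumption 1 holds with $\phi_\pm=1$ and $s=256r$. For a possibly randomized estimator $\tilde P$, let $R_{\rm fix}(\tilde P)$ be the supremum of $\mathbb E\|(\tilde P-P^\star)_{\mathcal I}\|_F^2$ over instances with fixed outliers. Let $R_{\rm ad}(\tilde P)\ge R_{\rm fix}(\tilde P)$ be the supremum over instances with adaptive outliers.

**THEOREM 4.** *If $d\ge4r$, every estimator satisfies*

$$R_{\rm fix}\gtrsim\sigma^2r\big(m+\log(ed/r)\big),\qquad R_{\rm ad}\gtrsim\sigma^2r\big(m+\sqrt{c+1}\,\log(ed/r)\big).\tag{14}$$

*If $d\ge4r^3$, it also satisfies*

$$R_{\rm fix}\cdot R_{\rm ad}\gtrsim\sigma^4(c+1)\,r^2\log^2d.\tag{15}$$

**COROLLARY 1.** *Up to absolute constants, qMTFL attains the first bound in Eq. (14) with $a=1$ and the second with $a=\sqrt{c+1}$. If $d\ge4r^3$, then for every estimator $\tilde P$ there is an $a\ge1$ such that both $R_{\rm fix}(\hat P)\lesssim R_{\rm fix}(\tilde P)$ and $R_{\rm ad}(\hat P)\lesssim R_{\rm ad}(\tilde P)$.*

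For example, take $\sigma=1$, and let $m$ and $c$ both be of order $\log d$. The two minimax risks are then of order $r\log d$ and $r\log^{3/2}d$. By Eq. (15), an estimator that attains the first has adaptive risk at least of order $r\log^2d$, which is no better than separate fitting.

For fixed outliers and $a=1$, Eq. (10) is also optimal. Its first term is needed already when $c=0$, and estimating $c$ unrestricted columns costs $\sigma^2cd$.

Finally, a sharper analysis of rMTFL could not have given Eq. (9).

**PROPOSITION 1.** *Let $m\ge2$ and $r=c=1$, and let $d$ exceed an absolute constant. For any deterministic positive regularization parameters, the rMTFL solution $(\tilde P,\tilde Q)$ satisfies $R_{\rm fix}(\tilde P)\gtrsim\sigma^2\sqrt d$ and $R_{\rm fix}(\tilde P+\tilde Q)\gtrsim\sigma^2\sqrt d$.*

In the same setting, qMTFL with $a=1$ has risk $O(\sigma^2(m+\log d))$.

## 5. RELATED WORK

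The model and the questions come from [10]. Our results relate to other work as follows.

(1) Without outliers, Lounici et al. [16] prove upper and lower bounds that match up to a logarithm. With fixed outliers, the order of Eq. (10) also follows from Gaussian model selection [4], by a search over all supports. That argument does not remove the term $c\rho$ from the error on the related tasks, as Eq. (9) does.

(2) General results for sums of structured components [1, 11, 20] keep the components apart through incoherence or bounded spikiness. We need neither condition.

(3) Recent theory for outlier tasks [8, 14, 19] concerns tasks that are close to a common center, to cluster centers, or to a low-dimensional subspace. Closest in spirit is the work of Tian, Li and Avella Medina [19]. They allow adaptive contamination, show that many regularized estimators lose a dimension factor, and give a nearly optimal filtering method. Proposition 1 is an analogue of their negative results. Their gains come from closeness of the task parameters, whereas our related tasks share only a support. The relative power of fixed and adaptive contamination has been studied for other problems in [5, 6]. We know of no earlier version of the adaptive rate in Eq. (14), or of the trade-off in Corollary 1.

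(4) Several of our tools are borrowed. The analysis of iterative hard thresholding with an enlarged sparsity level follows [13]. Thresholding entries and then requiring enough support within a group appears in double sparse regression [21], without outliers or capacities. Gaussian splitting is the sample cloning of [18]; see also [15]. The acceptance rule is inspired by the exponential mechanism [17], and controlling selection bias through a likelihood ratio is an idea from adaptive data analysis [9]. We also use weighted union bounds [4] and the second moment method for sparse detection [12].

## 6. CONCLUSIONS

We have determined the minimax error on the related tasks in robust multi-task feature learning, for both fixed and adaptive outliers. One polynomial-time method attains either rate and, for $d\ge4r^3$, the optimal trade-off between them. The method needs the noise level, a sparsity bound and sparse eigenvalue bounds. We do not claim that the constants, the dependence on $\gamma$ or the recovery thresholds are optimal, and we have not tested the method empirically. The exact trade-off for $d<4r^3$ remains open.

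## 7. REFERENCES

[1] A. Agarwal, S. Negahban, and M. Wainwright. Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Annals of Statistics*, 2012.

[2] A. Argyriou, T. Evgeniou, and M. Pontil. Convex multi-task feature learning. *Machine Learning*, 2008.

[3] P. Bellec, G. Lecué, and A. Tsybakov. Slope meets Lasso: Improved oracle bounds and optimality. *Annals of Statistics*, 2018.

[4] L. Birgé and P. Massart. Gaussian model selection. *Journal of the European Mathematical Society*, 2001.

[5] G. Blanc, J. Lange, A. Malik, and L.-Y. Tan. On the power of adaptivity in statistical adversaries. In *COLT*, 2022.

[6] C. Canonne, S. Hopkins, J. Li, A. Liu, and S. Narayanan. The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. In *FOCS*, 2023.

[7] R. Caruana. Multitask learning. *Machine Learning*, 1997.

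[8] Y. Duan and K. Wang. Adaptive and robust multi-task learning. *Annals of Statistics*, 2023.

[9] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NIPS*, 2015.

[10] P. Gong, J. Ye, and C. Zhang. Robust multi-task feature learning. In *SIGKDD*, 2012.

[11] Q. Gu and A. Banerjee. High dimensional structured superposition models. In *NIPS*, 2016.

[12] Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[13] P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *NIPS*, 2014.

[14] S.-J. Kim. Multi-task linear regression without eigenvalue lower bounds: Adaptivity, robustness, and safety. arXiv:2605.17126, 2026.

[15] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: Splitting a single data point. *Journal of the American Statistical Association*, 2025.

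[16] K. Lounici, M. Pontil, S. van de Geer, and A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Annals of Statistics*, 2011.

[17] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[18] A. Nemirovski. *Topics in Non-Parametric Statistics*. Saint-Flour lecture notes, Springer, 2000.

[19] Y. Tian, M. Li, and M. Avella Medina. Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms. arXiv:2607.02681, 2026.

[20] E. Yang and P. Ravikumar. Dirty statistical models. In *NIPS*, 2013.

[21] Y. Zhang, Z. Li, S. Liu, and J. Yin. A minimax optimal approach to high-dimensional double sparse linear regression. arXiv:2305.04182, 2023.

## APPENDIX

We establish four lemmas and then prove the results of Section 4. We use two standard facts about a chi-squared variable with $q$ degrees of freedom:

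$$\mathbb Ee^{\chi^2_q/4}=2^{q/2},\qquad\Pr\Big(\sqrt{\chi_q^2}>\sqrt q+x\Big)\le e^{-x^2/2}\quad(x\ge0).\tag{16}$$

We also use the bounds $\sum_\ell e^{-\ell}<\log2$ and $\sum_\ell\ell e^{-\ell}<1$ for sums over levels.

The first two lemmas hold for every run of $\mathcal H_\lambda(V)$ with $s\ge2r$. Put

$$x_i^2=\sum_{j\in\mathcal T_i\setminus\mathcal S}v_{ji}^2,\qquad x^2=\sum_{i\in\mathcal I}x_i^2,\qquad H=\sum_{i\in\mathcal I}\sum_{\ell\le L}\ell\,|\mathcal T_{i\ell}\setminus\mathcal S|.$$

**LEMMA 1.** *We have $H\le4x^2/\lambda$ and*

$$\sum_{i\in\mathcal I}\ \sum_{j\in\mathcal S\setminus\mathcal T_i}v_{ji}^2\le\frac{4r}sx^2+4\lambda r(m+aL).$$

PROOF. Let $n_{i\ell}$ count the $j\in\mathcal T_i\setminus\mathcal S$ with $v_{ji}^2\ge\lambda\ell$. If $\mathcal T_{i\ell}\subseteq\mathcal T_i$, then $|\mathcal T_{i\ell}\setminus\mathcal S|\le n_{i\ell}$. Otherwise $\mathcal T_i$ has $s$ entries with squares at least $\lambda\ell$, so $n_{i\ell}\ge s-r\ge s/2$. In both cases $|\mathcal T_{i\ell}\setminus\mathcal S|\le2n_{i\ell}$. The levels are powers of two, so $\sum_\ell\ell n_{i\ell}\le2x_i^2/\lambda$. This proves the first claim.

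For the second claim, entries with $v_{ji}^2<\lambda$ contribute at most $\lambda rm$. For any other entry in the sum, let $\ell$ be the largest level with $\lambda\ell\le v_{ji}^2$. There are two cases.

First suppose that $\ell=L$, or that $j\in\mathcal T_{i\ell}$, or that $\mathcal T_{i\ell}$ was full when $j$ was visited. Since $j\notin\mathcal T_i$, the set $\mathcal T_i$ then has $s$ entries with squares at least $v_{ji}^2/2$. Hence $v_{ji}^2\le2x_i^2/(s-r)\le4x_i^2/s$. These entries contribute at most $4rx^2/s$.

Otherwise $v_{ji}^2<2\lambda\ell$, $i\in\mathcal U_{j\ell}$, and $j$ was not distributed at level $\ell$. Fix $j$ and sum $\ell|\mathcal U_{j\ell}|$ over the levels $\ell<L$ at which it was not distributed. If $j$ was accepted, this sum is at most $\sum_\ell\ell me^{-\ell}\le m$. If $j$ was rejected, then $z_j<2aL$ and the sum is at most $m+2aL$. So these entries contribute at most $2\lambda r(m+2aL)$. Adding the three contributions completes the proof. □

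A *record* is an array $B=(\mathcal B_{j\ell})_{j\notin\mathcal S,\,\ell\le L}$ of subsets of $\mathbb N_m$. The record of a run is given by $\mathcal B_{j\ell}=\{i\in\mathcal I:j\in\mathcal T_{i\ell}\}$. For any record, define

$$b_j=(\mathcal B_{j\ell})_{\ell<L},\qquad H_j=\sum_{\ell<L}\ell|\mathcal B_{j\ell}|,\qquad H(B)=\sum_{j\notin\mathcal S}\big(H_j+L|\mathcal B_{jL}|\big),\qquad N(B)=|\{j:H_j>0\}|.$$

For the record of a run, $H(B)=H$. We assign the weights

$$\omega(b_j)=\prod_{\ell<L:\ \mathcal B_{j\ell}\ne\emptyset}\exp\big(-3\ell|\mathcal B_{j\ell}|-me^{-2\ell}\big),\qquad\Omega(B)=\prod_{j\notin\mathcal S}\omega(b_j)\,e^{-L|\mathcal B_{jL}|}.$$

**LEMMA 2.** *The sum of $\omega(b)$ over all tuples $b$ is at most $2$. In every run at most $ms$ features are accepted, and the record satisfies*

$$\Omega(B)\ge e^{-3H-ms},\qquad L\,N(B)\le H+csL/a.$$

PROOF. At level $\ell$, the nonempty sets have total weight at most $e^{-\ell}(1+e^{-2\ell})^m\exp(-me^{-2\ell})\le e^{-\ell}$. Hence $\sum_b\omega(b)\le\prod_\ell(1+e^{-\ell})\le2$.

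A feature distributed at level $\ell$ fills more than $me^{-\ell}$ of the $ms$ places at that level. So at most $se^\ell$ features are distributed there. The terms $me^{-2\ell}$ in $-\log\Omega(B)$ therefore add up to at most $ms\sum_\ell e^{-\ell}\le ms$. The remaining terms add up to at most $3H$.

An accepted feature satisfies $aL\le z_j\le\sum_{\ell<L}\ell\,|\{i:j\in\mathcal T_{i\ell}\}|$. When the right side is summed over features, each task contributes at most $s\sum_{\ell<L}\ell\le sL$. So at most $ms/a\le ms$ features are accepted. Summing only over the features counted by $N(B)$ gives $aL\,N(B)\le H+csL$. Since $a\ge1$, the last claim follows. □

**LEMMA 3.** *Consider the run of $\mathcal H_{\lambda_k}$ in iteration $k$. Write the noise of $\mathbf y_i^{(k)}$ as $\sigma_k\boldsymbol\xi_i$, and put $Z=\sum_{i\in\mathcal I}\|\Pi_{i,\mathcal S\cup\mathcal T_i}\boldsymbol\xi_i\|^2$. The probability that the iteration is executed and $Z>18(H+\Gamma+t)$ is at most $e^{-t}$.*

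PROOF. For a record $B$, let $\mathcal R_i(B)=\mathcal S\cup\{j:i\in\bigcup_\ell\mathcal B_{j\ell}\}$ and $Z(B)=\sum_i\|\Pi_{i,\mathcal R_i(B)}\boldsymbol\xi_i\|^2$. The sum is over $\mathbb N_m$ for adaptive outliers and over the deterministic set $\mathcal I$ for fixed outliers. The record of the run satisfies $Z\le Z(B)$. For a deterministic $B$, the variable $Z(B)$ is chi-squared with at most $rm+H(B)$ degrees of freedom. By Eq. (16),

$$F(B)=\exp\Big(\frac{Z(B)}4-\frac{rm+H(B)}2\Big)\quad\text{satisfies}\quad\mathbb EF(B)\le1.$$

Since $rm\le\Gamma$, it suffices to show that the record of the run satisfies

$$F(B)\le e^{4H+4\Gamma+t}\tag{17}$$

outside an event of probability at most $e^{-t}$.

*Adaptive outliers.* Put $\pi(B)=e^{-ms-LN(B)}\Omega(B)$. The empty tuple has weight $1$, so by Lemma 2 the other tuples have total weight at most $1$. Hence

$$\sum_B\pi(B)\le e^{-ms}(1+e^{-L})^{d(m+1)}\le1.$$

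By Markov's inequality, $\sum_B\pi(B)F(B)\le e^t$ with probability at least $1-e^{-t}$. This event depends only on the $\boldsymbol\xi_i$. By Lemma 2, the record of every possible run has $\pi(B)\ge\exp(-4H-2ms-csL/a)$. This gives Eq. (17).

*Fixed outliers.* Condition on $Y^{(0)}$, which determines $K$, and suppose $k\le K$. Condition also on the copies and coins of all earlier iterations, and on the outlier columns of $Y^{(k)}$. The outlier columns of $V^{(k)}$ are now deterministic, while $\Xi=(\boldsymbol\xi_i)_{i\in\mathcal I}$ is still standard Gaussian. We compare the run with a reference process that does not see $\Xi$.

The *transcript* $\tau$ of the run lists the following for $j=1,\dots,d$:

- for $j\in\mathcal S$, the set of levels at which $j$ was distributed;
- for $j\notin\mathcal S$, whether $j$ was accepted, and if so the tuple $b_j$.

It ends with the sets $\mathcal B_{jL}$ for $j\notin\mathcal S$. The transcript determines the record, which we denote by $B_\tau$.

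The part of the transcript before $j$ determines the outliers' baskets when $j$ is visited, without reference to $\Xi$. This follows by induction on $j$. The outliers' baskets determine $\mathcal U_{j\ell}\cap\mathcal O$. For $j\in\mathcal S$ the levels of distribution are listed. An accepted $j\notin\mathcal S$ is distributed at level $\ell$ exactly when $|\mathcal U_{j\ell}\cap\mathcal O|+|\mathcal B_{j\ell}|>me^{-\ell}$.

Applying these rules to any formal transcript, we can compute from its part before $j$ the numbers

$$z_j^{\mathcal O}=\sum_{\ell<L}\ell\big(|\mathcal U_{j\ell}\cap\mathcal O|-me^{-\ell}\big)_+,\qquad h_j=\min\{1,e^{z_j^{\mathcal O}-2aL}\}.$$

Define $\pi(\tau)$ as the product of the following factors:

- $1/L$ for each $j\in\mathcal S$;
- $1-h_j$ for each rejected $j\notin\mathcal S$;
- $h_j\,\omega(b_j)/2$ for each accepted $j\notin\mathcal S$;
- a final factor $e^{-ms}\prod_{j\notin\mathcal S}e^{-L|\mathcal B_{jL}|}$.

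There are exactly $L$ sets of levels below $L$, and $(1+e^{-L})^{dm}\le e^{ms}$. Together with Lemma 2, this shows that the factors for the possible choices at each stage sum to at most $1$. Thus $\sum_\tau\pi(\tau)\le1$, and $\pi$ does not depend on $\Xi$.

Given $\Xi$, a possible transcript determines the whole run. Its probability is the product of $\psi(z_j)$ over accepted features and $1-\psi(z_j)$ over rejected ones. We bound these factors in turn.

- For $j\in\mathcal S$, the factor is at most $1$.
- If $j\notin\mathcal S$ is accepted, then $\mathcal B_{j\ell}=\mathcal U_{j\ell}\cap\mathcal I$ at every level that contributes to $z_j$. So $z_j\le z_j^{\mathcal O}+H_j$, and $\psi(z_j)\le e^{H_j}h_j$.
- If $j\notin\mathcal S$ is rejected, we use $z_j\ge z_j^{\mathcal O}$. When $z_j^{\mathcal O}\ge aL$, we have $\psi(z_j)\ge h_j$. Otherwise $h_j\le e^{-L}$. In both cases $1-\psi(z_j)\le(1-h_j)/(1-e^{-L})$.

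Now $(1-e^{-L})^{-d}\le e^{2de^{-L}}\le e^s$. Using Lemma 2, we obtain

$$\Pr(\tau\mid\Xi)\le\pi(\tau)\,\frac{L^r\,e^{H(B_\tau)}\,e^s\,2^{ms}\,e^{ms}}{\Omega(B_\tau)}\le\pi(\tau)\,e^{4H(B_\tau)+4ms+rL}\le\pi(\tau)\,e^{4H(B_\tau)+4\Gamma}.$$

The final bound holds trivially for transcripts that are impossible given $\Xi$. Therefore the record of the run satisfies

$$\mathbb E\big[F(B)e^{-4H-4\Gamma}\big]=\sum_\tau\mathbb E\big[\Pr(\tau\mid\Xi)\,F(B_\tau)\big]e^{-4H(B_\tau)-4\Gamma}\le\sum_\tau\pi(\tau)\,\mathbb EF(B_\tau)\le1.$$

Markov's inequality gives Eq. (17). □

The last lemma is used for the lower bounds. Let $D=\lfloor d/r\rfloor\ge4$, and fix $r$ disjoint blocks of $D$ coordinates. Let $\mu_\theta$ be the law of the vector that equals $\theta$ at one independent uniform position in each block and is zero elsewhere.

**LEMMA 4.** *Let $\theta=\frac1{10}\sqrt{\log D}$. There is a random triple $(\mathbf u,\mathbf v,\mathbf y)$ such that $\mathbf u$ and $\mathbf v$ are independent with law $\mu_\theta$, the law of $\mathbf y$ given $\mathbf u$ is $N(\mathbf u,I_d)$, and the law of $\mathbf y$ given $\mathbf v$ is $N(\mathbf v,I_d)$.*

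PROOF. It suffices to treat one block, since we can take independent copies for the blocks and put independent noise on the remaining coordinates. Let $J$ be uniform on $\mathbb N_D$, and let $\mathbf y=\theta\mathbf e_J+\mathbf g$ with $\mathbf g$ standard Gaussian. The posterior probability of index $j$ is proportional to $e^{\theta y_j}$. With probability at least $1-2D^{-2}\ge1-1/D$, we have $\|\mathbf g\|_\infty\le\sqrt{6\log D}$. In that case every posterior probability is at most

$$D^{-1}\exp\big(\theta^2+2\theta\sqrt{6\log D}\big)\le D^{-1/2}\le1/2.$$

Given $\mathbf y$, cut a circle of length one into arcs whose lengths are the posterior probabilities. Let $J_1$ and $J_2$ index the arcs that contain a uniform point and its antipode. Both $(J_1,\mathbf y)$ and $(J_2,\mathbf y)$ have the law of $(J,\mathbf y)$, and $\Pr(J_1=J_2)\le1/D$.

Mix this coupling with the coupling $J_1=J_2$ so that $\Pr(J_1=J_2)=1/D$ exactly. Then apply one uniform random permutation of the coordinates to the whole triple. Both operations preserve the laws of the two pairs, and $(J_1,J_2)$ is now uniform on $\mathbb N_D^2$. Take $\mathbf u=\theta\mathbf e_{J_1}$ and $\mathbf v=\theta\mathbf e_{J_2}$. □

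**Proof of Theorem 2:**

Dividing $X_i$, $\mathbf y_i$ and $\sigma$ by $\sqrt{\phi_+}$ leaves the iterates unchanged, so we may assume $\phi_+=1$. Write $V=V^{(k)}$. For $i\in\mathcal I$,

$$\mathbf v_i-\mathbf p_i^\star=(I-X_iX_i^T)(\mathbf p_i^{(k+1)}-\mathbf p_i^\star)+\sigma_kX_i\boldsymbol\xi_i.$$

The union of $\mathcal S$, $\mathcal T_i$ and the support of $\mathbf p_i^{(k+1)}$ has at most $3s$ elements. By Assumption 1, the corresponding principal submatrix of $I-X_iX_i^T$ has norm at most $1-\gamma$. The same assumption gives $\|(X_i\boldsymbol\xi_i)_{\mathcal S\cup\mathcal T_i}\|\le\|\Pi_{i,\mathcal S\cup\mathcal T_i}\boldsymbol\xi_i\|$.

Put $u^2=\sum_{i\in\mathcal I}\|(\mathbf v_i-\mathbf p_i^\star)_{\mathcal S\cup\mathcal T_i}\|^2$, so that $x\le u$. Outside the exceptional event of Lemma 3, the bound $H\le4x^2/\lambda_k$ gives

$$u\le(1-\gamma)E_{k+1}+\sigma_k\sqrt Z\le(1-\gamma)E_{k+1}+\frac\gamma8u+\sigma_k\sqrt{18(\Gamma+t)}.\tag{18}$$

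Next, $\mathbf p_i^{(k)}-\mathbf p_i^\star=(\mathbf v_i-\mathbf p_i^\star)_{\mathcal S\cup\mathcal T_i}-(\mathbf v_i)_{\mathcal S\setminus\mathcal T_i}$. By Lemma 1 and $s\ge256r/\gamma^2$,

$$E_k\le u+2\sqrt{r/s}\,x+2\sqrt{\lambda_kr(m+aL)}\le\Big(1+\frac\gamma8\Big)u+8.5\,\sigma_k\sqrt\Gamma.\tag{19}$$

Combine Eq. (18) and Eq. (19). Since $\frac{1+\gamma/8}{1-\gamma/8}\le1+\frac{2\gamma}7\le\frac97$, the coefficient of $E_{k+1}$ is at most $(1+\frac{2\gamma}7)(1-\gamma)\le\beta$. The coefficient of $\sigma_k\sqrt{\Gamma+t}$ is at most $\frac97\sqrt{18}+8.5<14$. □

**Proof of Theorem 3:**

Again assume $\phi_+=1$. Put $\zeta_i=(\|\Pi_i\boldsymbol\delta_i\|-\sigma\sqrt\rho)_+$. These variables are independent, and Eq. (16) gives $\mathbb Ee^{\zeta_i^2/(4\sigma^2)}\le2$. By Theorem 2, Eq. (16) and Markov's inequality, each of the following fails with probability at most $e^{-t}$:

(a) Eq. (8) holds in every iteration $k$, with $t+k$ in place of $t$.

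(b) The noise of $Y^{(0)}$ has Frobenius norm at most $2\sigma(\sqrt{mn}+\sqrt t)$.

(c) $\sum_i\zeta_i^2\le4\sigma^2(m+t)$.

(d) $\max_i\|\Pi_i\boldsymbol\delta_i\|\le\nu$.

We work on the intersection of these four events.

*Weights.* Assumption 1 and (b) give

$$E_{K+1}=\|P^\star_{\mathcal I}\|_F\le\gamma^{-1/2}\big(\|Y^{(0)}\|_F+2\sigma\sqrt{mn}+2\sigma\sqrt t\big).$$

The choice of $K$ implies $\beta^K\le1/2$, and hence

$$\beta^KE_{K+1}\le\sigma\gamma^{-1/2}(1+\sqrt t)\le2\sigma\gamma^{-3/2}\sqrt{\Gamma+t}.$$

Since $\Gamma\ge256/\gamma$, we have $\sqrt{\Gamma+t+k}\le e^{\gamma k/512}\sqrt{\Gamma+t}$. Unrolling (a) and using Eq. (3),

$$E_1\le\beta^KE_{K+1}+28\sigma\gamma^{-1/2}\sqrt{\Gamma+t}\,\sum_{k\ge1}e^{-\gamma(k-1)/4+\gamma k/512}.$$

The geometric series is at most $6/\gamma$. This proves Eq. (9).

*Prediction.* For every task,

$$X_i^T(\hat{\mathbf w}_i-\mathbf w_i^\star)=(X_i^T\hat{\mathbf q}_i-\mathbf u_i)+\Pi_i\boldsymbol\delta_i.$$

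By Eq. (6), its norm is at most $\sigma\sqrt\rho+\|\Pi_i\boldsymbol\delta_i\|$. With (d), this proves Eq. (11). The norm is also at most $2\sigma\sqrt\rho+\zeta_i$, and we use this bound for $i\in\mathcal O$.

For $i\in\mathcal I$, Eq. (6) gives $\|X_i^T\hat{\mathbf q}_i\|\le\|X_i^T(\hat{\mathbf p}_i-\mathbf p_i^\star)\|+\zeta_i$. So the norm is at most $2\|\hat{\mathbf p}_i-\mathbf p_i^\star\|+\zeta_i$. Squaring, summing and using (c), the total error is at most $8\varepsilon^2+8\sigma^2c\rho+8\sigma^2(m+t)$. The last term is at most $\varepsilon^2$, which proves Eq. (10).

*Sparsity patterns.* The quantity $\|\cdot\|_{[c]}$ is the distance to the set of $c$-sparse vectors. It is therefore 1-Lipschitz, and it does not increase when entries are set to zero. For $j\notin\mathcal S$, Eq. (9) and $|\mathcal O|\le c$ give $\|\hat{\mathbf p}^j\|_{[c]}\le\|(\hat{\mathbf p}^j)_{\mathcal I}\|\le\varepsilon$. For $j\in\mathcal S$, Eq. (9) and Eq. (12) give $\|\hat{\mathbf p}^j\|_{[c]}\ge\|(\hat{\mathbf p}^j)_{\mathcal I}\|_{[c]}>\varepsilon$. Hence $\hat{\mathcal S}=\mathcal S$.

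Finally, $(\Pi_i-\Pi_{i,\mathcal S})\mathbf y_i$ differs from $(\Pi_i-\Pi_{i,\mathcal S})X_i^T\mathbf q_i^\star$ by a vector of norm at most $\nu$, by (d). So Eq. (13) gives $\hat{\mathcal O}=\mathcal O$. □

**Proof of Theorem 4:**

Assume $\sigma=1$. If the support is known and there are no outliers, we must estimate an unrestricted Gaussian mean in dimension $rm$. Its minimax risk is $rm$, so $R_{\rm ad}\ge R_{\rm fix}\ge rm$.

*Proof of Eq. (14).* Let $k=\lfloor\sqrt{c+1}\rfloor$, and arrange $k^2\le m$ tasks in a grid indexed by $(g,h)$. Take $\theta$ as in Lemma 4, and draw $\mathbf u_1,\dots,\mathbf u_k,\mathbf v_1,\dots,\mathbf v_k$ independently from $\mu_\theta$. Given these, draw the responses $\mathbf y_{gh}$ independently, each from the law of $\mathbf y$ given $(\mathbf u,\mathbf v)=(\mathbf u_g,\mathbf v_h)$. The tasks outside the grid are independent pure noise.

Fix $g$ and condition on $\mathbf u_g$ only. By Lemma 4, the vectors $\mathbf y_{gh}-\mathbf u_g$ for $h\in\mathbb N_k$ are independent and standard Gaussian. Set $\mathbf p_i^\star=\mathbf u_g$ on row $g$ of the grid and $\mathbf p_i^\star=0$ elsewhere. Give each of the other $k^2-k\le c$ grid tasks a fresh noise vector $\boldsymbol\delta_i$, and set $\mathbf q_i^\star=\mathbf y_i-\boldsymbol\delta_i$. This represents the data as a valid instance with adaptive outliers in which the tasks of row $g$ are related. The same holds for each column $h$, with $\mathbf v_h$ in place of $\mathbf u_g$.

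Adding the expected losses of the $k$ rows and $k$ columns gives

$$2kR_{\rm ad}\ge\sum_{g,h}\mathbb E\big[\|\tilde{\mathbf p}_{gh}-\mathbf u_g\|^2+\|\tilde{\mathbf p}_{gh}-\mathbf v_h\|^2\big]\ge\frac12\sum_{g,h}\mathbb E\|\mathbf u_g-\mathbf v_h\|^2=k^2r\theta^2\Big(1-\frac1D\Big).$$

Hence $R_{\rm ad}\gtrsim\sqrt{c+1}\,r\log(ed/r)$. With $k=1$ the construction has no outliers, so it also gives $R_{\rm fix}\gtrsim r\log(ed/r)$.

*Proof of Eq. (15).* We may assume that $R_{\rm fix}$ is finite. If $c+1>\log^2d$, then $R_{\rm fix}R_{\rm ad}\ge r^2m^2\ge(c+1)r^2\log^2d$, as required. Otherwise put

$$\theta^2=\log\Big(1+\frac D{4r(c+1)}\Big),\qquad A=r\theta^2.$$

Since $d\ge4r^3$, we have $D/r\ge d^{1/3}$. So $A$ is of order $r\log d$, and $A\lesssim R_{\rm fix}$ by Eq. (14). We claim that for positive integers $k,b$ with $kb\le c+1$,

$$R_{\rm fix}\ge kA/8\qquad\text{or}\qquad R_{\rm ad}\ge bA/20.\tag{20}$$

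Form $b$ groups of $k$ tasks. Under a law $\mathbb P$, all tasks in group $g$ have weight vector $\mathbf u_g$, where the $\mathbf u_g$ are independent with law $\mu_\theta$. The remaining tasks have weight zero, and the noise is independent of the weights. Call an estimated column *large* if its norm is at least $\sqrt A/2$. Let $f$ be the expected fraction of large columns among the $kb$ grouped tasks.

Suppose $f\le1/2$. A column that is not large has squared error at least $A/4$, so some group has expected loss at least $kA/8$. Given all the $\mathbf u_g$, we may regard this group as related and the other groups as fixed outliers. Thus $R_{\rm fix}\ge kA/8$.

Suppose $f>1/2$. Choose a representative task in each group so that the expected fraction of large columns among the representatives exceeds $1/2$. Define a law $\mathbb P'$ with $P^\star=0$ as follows. The representatives are pure noise. The adversary draws each $\mathbf u_g$ from its $\mathbb P$-posterior given the response of the representative, and assigns it to the other tasks of the group. This uses $b(k-1)\le c$ adaptive outliers.

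Given the responses of the representatives, the data have the same law under $\mathbb P$ and $\mathbb P'$. On each of the $rb$ independent blocks of these responses, the likelihood ratio is $D^{-1}\sum_je^{\theta y_j-\theta^2/2}$. Its second moment under $\mathbb P'$ is $1+(e^{\theta^2}-1)/D$. Therefore

$$\chi^2(\mathbb P\,\|\,\mathbb P')=\Big(1+\frac1{4r(c+1)}\Big)^{rb}-1\le e^{1/4}-1,$$

and the total variation distance is at most $\frac12\sqrt{e^{1/4}-1}<0.3$. Under $\mathbb P'$, the expected fraction of large representatives is thus at least $1/5$. Each has squared error at least $A/4$, so $R_{\rm ad}\ge bA/20$. This proves Eq. (20).

Now take $k=\lfloor8R_{\rm fix}/A\rfloor+1$. If $k>c+1$, then $R_{\rm fix}\ge(c+1)A/8$, and Eq. (15) follows from $R_{\rm ad}\gtrsim A$. Otherwise take $b=\lfloor(c+1)/k\rfloor$. The first alternative in Eq. (20) is false, so $R_{\rm ad}\ge(c+1)A/(40k)$. Since $kA\le8R_{\rm fix}+A\lesssim R_{\rm fix}$, we get $R_{\rm fix}R_{\rm ad}\gtrsim(c+1)A^2$. □

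**Proof of Corollary 1:**

The estimator does not depend on $t$, so integrating Eq. (9) bounds its risk by a constant times $\sigma^2\Gamma$. Since $L\le2\log(ed/r)$, the first claim follows.

For the second claim, assume $\sigma=1$ and $R_{\rm fix}(\tilde P)<\infty$. Take $a=\max\{1,R_{\rm fix}(\tilde P)/(r\log d)\}$. Eq. (14) gives $s(m+aL)\lesssim R_{\rm fix}(\tilde P)$. Eq. (15) gives $csL/a\lesssim cr^2\log^2d/R_{\rm fix}(\tilde P)\lesssim R_{\rm ad}(\tilde P)$. Substituting into Eq. (7) proves the claim. □

**Proof of Proposition 1:**

Assume $\sigma=1$. After rescaling its parameters, rMTFL minimizes

$$\tfrac12\|Y-P-Q\|_F^2+\alpha_1\|P\|_{1,2}+\alpha_2\|Q^T\|_{1,2}$$

for some $\alpha_1,\alpha_2>0$. Let $\mathcal K$ be the set of matrices with row norms at most $\alpha_1$ and column norms at most $\alpha_2$. The optimality conditions say that $G=Y-\tilde P-\tilde Q$ lies in $\mathcal K$, with $\tilde{\mathbf p}^j=\eta'_j\mathbf g^j$ and $\tilde{\mathbf q}_i=\eta_i\mathbf g_i$. The multipliers are nonnegative and vanish unless the corresponding constraint is active. Thus $G$ is the projection of $Y$ onto $\mathcal K$.

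Suppose $W^\star=MC$ for a fixed matrix $C$, and let $M\to\infty$ with the noise held fixed. The projection inequality gives $\langle C,G\rangle\to\max_{G'\in\mathcal K}\langle C,G'\rangle$. Task 1 will be related, and we let $\mathbf h$ be its error under either estimator. Then $\boldsymbol\delta_1-\mathbf h$ equals $\mathbf g_1$ or $(1+\eta_1)\mathbf g_1$.

If $\alpha_1\ge d^{-1/4}\alpha_2$, take $P^\star=M\mathbf e_1\mathbf e_1^T$ and $Q^\star=0$. Then $g_{11}\to\min(\alpha_1,\alpha_2)\ge d^{-1/4}\alpha_2$, while $\|\mathbf g_1\|\le\alpha_2$. For large $M$, it follows that

$$|\delta_{11}|+\|\mathbf h\|\ge\tfrac12d^{-1/4}\big(\|\boldsymbol\delta_1\|-\|\mathbf h\|\big).$$

Hence $\liminf\|\mathbf h\|\ge\frac13d^{-1/4}\|\boldsymbol\delta_1\|-\frac23|\delta_{11}|$.

If $\alpha_1<d^{-1/4}\alpha_2$, let $k=\lfloor\sqrt d\rfloor$. Take $P^\star=0$ and a single outlier $\mathbf q_2^\star=M\sum_{j\le k}\mathbf e_j$. Since $k\alpha_1^2<\alpha_2^2$, we have $g_{j2}\to\alpha_1$, and hence $g_{j1}\to0$, for every $j\le k$. The identity $\delta_{j1}=(1+\eta_j'+\eta_1)g_{j1}$ shows that $\eta_1\le\|\boldsymbol\delta_1\|/\alpha_2$. Therefore $\liminf\|\mathbf h\|^2\ge\sum_{j\le k}\delta_{j1}^2$.

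In both cases, Fatou's lemma gives $\liminf\mathbb E\|\mathbf h\|^2\gtrsim\sqrt d$ for large $d$. □
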